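# LIMITS OF THE PERTURBATION APPROACH FOR AN INVERSE QUADRATIC PROGRAMMING PROBLEM OVER SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Zhang, Zhang, Wu and Zhang treat an inverse quadratic program over second-order cones by smoothing its complementarity constraints with a parameter $\mu$. They prove convergence of a Newton method under a matrix inequality. We show that a KKT point satisfies this inequality exactly when it solves a convex relaxation. Hence, if the constraint matrix has full row rank and the observed point is feasible for the estimated data, the inequality fails for all small $\mu$ whenever the optimal adjustment changes the right-hand side. We then prove lower bounds for leaving the convex regime by continuation in $\mu$. They hold for cones of any fixed dimension, on instances with nearly orthonormal constraint rows and a unique, known solution. With $J$ cones, every continuous curve of KKT points leading to small $\mu$ may have to cross one interval of parameter values $3^{J-2}$ times, even if an inverse polynomial residual is allowed. Every selection of local minimizers may have $2^{\Omega(J)}$ discontinuities. Finally, it is PSPACE-hard to decide whether continuation through exact KKT points converges to the solution.

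## 1. INTRODUCTION

An inverse optimization problem asks for the smallest change of the data of a model that makes an observed point optimal. When the constraints may change as well as the objective, the problem acquires complementarity constraints. Zhang, Zhang, Wu and Zhang [20] studied this situation for quadratic programs over second-order cones. They introduced smooth problems $(\mathrm P_\mu)$, proved that their global solutions approach the solution set as $\mu\searrow0$, and applied a smoothing Newton method to $(\mathrm P_\mu)$ for one small $\mu$.

Perturbations of this kind were analysed by Facchinei, Jiang and Qi [5] and Scholtes [15], and for second-order cones in [18, 19]. Recent work includes the regularization of Lämmel and Shikhman [9] and the augmented Lagrangian method of Liang et al. [12]. These results concern accumulation points or the neighbourhood of a regular solution. It is known that curves of stationary points can turn and that local minimizers can disappear [7]. We know of no earlier exponential or complexity-theoretic lower bound for this behaviour in $(\mathrm P_\mu)$.

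The closest lower bounds concern other paths. Complementary pivot paths [14], Lasso paths [13] and central paths [1] can be exponentially complicated. Goldberg, Papadimitriou and Savani [6] proved PSPACE-completeness for homotopy methods that compute fixed points and Nash equilibria. Our setting is much more rigid. The equations form a gradient system, the homotopy is prescribed, and the objective will be almost a squared Euclidean distance.

**1.1. Motivation.** The convergence theorem for the Newton method of [20] rests on a matrix inequality whose meaning is not discussed there. We ask which instances it covers. The answer is that it describes a convex regime, which usually excludes small $\mu$. The natural repair is to start at a large $\mu$ where the inequality holds and to follow KKT points as $\mu$ decreases. We show that this repair meets severe obstacles even when the inverse problem itself is trivial.

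**1.2. The problem description and paper organization.** Let $Q\subset\mathbb R^q$ be a product of $J$ second-order cones $Q_{m_j+1}$, where $Q_1=\mathbb R_+$. The forward problem is
$$\min\ \tfrac12x^TGx+c^Tx\quad\text{s.t.}\quad Ax-b\in Q.$$
Given $A$, $x_0$ and estimates $(G^0,c^0,b^0)$, the inverse problem seeks the nearest $(G,c,b)$ with $G\succeq0$ for which $x_0$ is optimal. Throughout, $A$ has full row rank. With $v=Ax_0-b$ and $v^0=Ax_0-b^0$, the inverse problem becomes [20, Section 3]
$$\min\ f(u,v)=f_0(u)+\tfrac12\|v-v^0\|^2\quad\text{s.t.}\quad u,v\in Q,\ \ u\circ v=0,\tag{1.1}$$
where
$$f_0(u)=\tfrac12\min\{\|G-G^0\|_F^2+\|c-c^0\|^2:\ c+Gx_0=A^Tu,\ G\succeq0\}.$$
The function $f$ is continuously differentiable and strictly convex [20, Lemma 3.3]. Its level sets are bounded because $A^T$ is injective. The perturbed problem is
$$\min\ f(u,v)\quad\text{s.t.}\quad u+v-w=0,\qquad w:=\sqrt{(v-u)^2+4\mu^2e}.\tag{$\mathrm P_\mu$}$$
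Let $\lambda$ be the multiplier at a KKT point and $s=L_w^{-1}\lambda$. Assumption 5.1 of [20] is
$$(L_w+L_{v-u})(L_{v-u}-L_w)^{-1}L_s+L_s(L_{v-u}-L_w)^{-1}(L_w+L_{v-u})\succeq0.\tag{A}$$

A *KKT curve* is a continuous map $t\mapsto(\mu,u,v)(t)$ such that $\mu(t)>0$ and $(u,v)(t)$ is a KKT point of $(\mathrm P_{\mu(t)})$. The parameter need not be monotone. A *continuation curve* is a KKT curve on $[0,1)$ with $\mu(0)=3$ and $\mu(t)\to0$ as $t\to1$.

**Definition 1.1.** An instance with rational data is *benign* if:

1. $x_0=0$, $G^0=I$, $v^0\in Q$ and $\|AA^T-I\|\le1/J$;
2. the inverse problem has the unique solution $(G,c,b)=(G^0,c^0,0)$;
3. $(\mathrm P_3)$ has exactly one KKT point, and it satisfies (A);
4. a continuation curve exists.

Section 2 collects the tools. Section 3 characterizes (A) and shows that the Newton method can fail even when the only KKT point satisfies it. Section 4 constructs benign instances that simulate systems of cubic equations. Section 5 proves the three lower bounds for continuation, all on benign instances.

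The Jordan product $\circ$, its identity $e$, and inverses are taken blockwise, and $L_ud=u\circ d$.

## 2. PRELIMINARIES

**2.1. Background in topology, approximation and complexity.** We use the following published results.

**(F1)** Let $O\subset\mathbb R^q$ be bounded and open. Let $\Phi:[\alpha,\beta]\times\overline O\to\mathbb R^q$ be continuous, with no zero on $[\alpha,\beta]\times\partial O$. If $\Phi(\beta,\cdot)$ has nonzero degree, then a connected set of zeros meets both $\{\alpha\}\times O$ and $\{\beta\}\times O$ [10].

**(F2)** The connected components of a semialgebraic set are semialgebraic and path connected. Each point in the closure of a semialgebraic set is the limit of a continuous curve in the set [3, Chapter 2].

**(F3)** If $\varsigma:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then linear combinations of the functions $z\mapsto\varsigma(\alpha^Tz+\beta)$ approximate every continuous function uniformly on compact sets [11].

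**(F4)** Deciding the truth of a quantified Boolean formula is PSPACE-complete [17]. Deciding whether two rational points are connected in a set given by a Boolean combination of rational quadratic inequalities is in PSPACE [4].

**2.2. Basic results for the perturbed feasible set.** The spectral factorization of $v-u$ shows that $(u,v)$ is feasible for $(\mathrm P_\mu)$ exactly when $u\in\operatorname{int}Q$ and $v=\mu^2u^{-1}$. Since then $w=u+v$, the KKT equations [20, (5.2)–(5.3)] read
$$\nabla f_0(u)+2L_vs=0,\qquad v-v^0+2L_us=0.\tag{2.1}$$
KKT points thus correspond to the critical points of
$$F_\mu(u):=f(u,\mu^2u^{-1}),\qquad u\in\operatorname{int}Q.$$
The next lemma refines the well-known convexity of the inverse.

**Lemma 2.1.** *Let $u\in\operatorname{int}Q$ and $v=\mu^2u^{-1}$. Let $\dot v,\ddot v$ be the derivatives of $\mu^2(u+td)^{-1}$ at $t=0$. Then*
$$\dot v=-L_u^{-1}L_vd,\qquad \ddot v=-2L_u^{-1}(d\circ\dot v),\tag{2.2}$$
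*and the set of values of $\ddot v$, for $d\in\mathbb R^q$, is exactly $Q$.*

*Proof.* Differentiating $u\circ v=\mu^2e$ twice gives (2.2). For the last claim it suffices to treat one cone, and the case $Q_1$ is clear.

Write $u=\sigma_1c_1+\sigma_2c_2$ in its spectral frame, and $d=d_1c_1+d_2c_2+d_\perp$ with $d_\perp$ orthogonal to $c_1,c_2$. Then $c_i\circ d_\perp=d_\perp/2$ and $d_\perp^2=\|d_\perp\|^2e$. Moreover, $d\in Q$ exactly when $d_1,d_2\ge0$ and $d_1d_2\ge\|d_\perp\|^2$.

Let $P$ multiply the three components by $1/\sigma_1$, $1/\sigma_2$ and $1/\sqrt{\sigma_1\sigma_2}$. Then $PQ=Q$ and $L_u^{-1}L_v=\mu^2P^2$. For $z=Pd$, direct multiplication gives
$$L_u^{-1}(d\circ P^2d)=\sum_{i=1}^2\frac{z_i^2+\|z_\perp\|^2}{\sigma_i}\,c_i+\frac{z_1+z_2}{\sqrt{\sigma_1\sigma_2}}\,z_\perp=P(z^2).$$
Hence $\ddot v=2\mu^2P(z^2)$, and the set of squares is $Q$. ∎

## 3. CONVEX REFORMULATION AND THE SMOOTHING NEWTON METHOD

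By Lemma 2.1, the function $u\mapsto\langle y,u^{-1}\rangle$ is convex for each $y\in Q$. Therefore
$$C_\mu=\{(u,v):\ u\in\operatorname{int}Q,\ \ v-\mu^2u^{-1}\in Q\}$$
is a convex relaxation of the feasible set of $(\mathrm P_\mu)$.

**Theorem 3.1.** *For a KKT point $(\bar u,\bar v)$ of $(\mathrm P_\mu)$, the following are equivalent:*

1. *condition* (A) *holds;*
2. *$\bar v-v^0\in Q$;*
3. *$(\bar u,\bar v)$ minimizes $f$ over $C_\mu$.*

*In particular, at most one KKT point satisfies* (A).

*Proof.* Put $y=\bar v-v^0$. The matrix in (A) equals $-L_{\bar v}L_{\bar u}^{-1}L_s-L_sL_{\bar u}^{-1}L_{\bar v}$. By (2.1) and (2.2), its quadratic form at $d$ is
$$2\langle s,d\circ\dot v\rangle=-\langle s,L_{\bar u}\ddot v\rangle=\tfrac12\langle y,\ddot v\rangle.$$
Lemma 2.1 and the self-duality of $Q$ show that 1 and 2 are equivalent.

If $y\in Q$, the function $f(u,v)+\langle y,\mu^2u^{-1}-v\rangle$ is convex and is at most $f$ on $C_\mu$. It equals $f$ at $(\bar u,\bar v)$ and is stationary there by (2.1). This gives 3. Conversely, $(\bar u,\bar v+z)\in C_\mu$ for all $z\in Q$, so 3 implies 2. Uniqueness follows from strict convexity. ∎

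**Corollary 3.1.** *Let $v^0\in Q$, as in* [20]. *If* (A) *holds at KKT points of $(\mathrm P_{\mu_k})$ for a sequence $\mu_k\searrow0$, then* (1.1) *has a unique solution, and it has $v=v^0$. Thus, if some solution of the inverse problem has $b\ne b^0$, then* (A) *fails at every KKT point for all small $\mu$.*

*Proof.* For $u,v\in Q$ we have $(u+\mu e,v+\mu e)\in C_\mu$. By Theorem 3.1, the given KKT points form a minimizing sequence for $f$ on $Q\times Q$. They converge to its unique minimizer, whose second component is $v^0$. This limit satisfies $u\circ v=0$, so it is the only solution of (1.1). ∎

So [20, Theorem 5.1] gives no information at small $\mu$ when the constraints need adjusting. That theorem imposes (A) at an accumulation point of the iterates. We next show that imposing it at the solution is not enough.

**Proposition 3.1.** *Let $Q=\mathbb R_+$, $A=G^0=1$, $x_0=0$, $c^0=-1$, $v^0=60$ and $0<\mu\le1/10$. Then $(\mathrm P_\mu)$ has exactly one KKT point, and it satisfies* (A). *Nevertheless, for a nonempty open set of starting points, every iterate of* [20, Algorithm 5.1] *with $\hat\varepsilon\le3$ has residual norm greater than $2/3$.*

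*Proof.* A minimizer of $F_\mu$ exists. At any KKT point, (2.1) gives $s<0$ and then $v>60$. Theorem 3.1 proves the first claim.

Put $\pi=\frac12(1+(v-u)/w)\in(0,1)$. The algorithm uses the residual
$$E=\big(\varepsilon,\ \ -x+2\pi\lambda,\ \ v-60+2(1-\pi)\lambda,\ \ u+v-w,\ \ u+1+x\big).$$
Its line search does not increase $\|E\|$. A step of length $\alpha\le1$ satisfies
$$2\pi(u^+-u)+2(1-\pi)(v^+-v)=-\alpha E_4.\tag{3.1}$$
Start anywhere with $\|E\|<5$ and $v<30$, for example at $(x,u,v,\lambda)=(0,1,\mu^2,30)$.

At a point with $\|E\|\le5$ we have $|\min(u,v)|\le3$ and $u+2\pi\lambda<7$. If $v>30$, then $|u|\le3$. If $v\le30$, then $2(1-\pi)\lambda\ge25$, so $u<7$ and $2\pi\lambda<10$. In the latter case $\pi<1/2$, hence $v<u$ and $|v|\le3$.

All iterates therefore have $-3\le u\le7$. If $v\le30$, then (3.1) gives $v^+\le3+5+10\le30$. By induction, all iterates have $v\le30$ and $\lambda>0$. Since $E_4\le2u$, we get $E_2+E_5-E_4/2>1$, and so $\|E\|>2/3$. ∎

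## 4. PERTURBED PROBLEMS THAT SIMULATE CUBIC SYSTEMS

Fix $m\ge0$. From now on every cone is $Q_{m+1}$. Consider a system with rational coefficients
$$y_j^3=r_jT+g_j+(My)_j,\qquad j=1,\dots,N,\quad 0\le T\le1,\tag{4.1}$$
where $r_j>0$ and $M$ is symmetric. Put $J=N+2$. Let $K\ge J$ be an integer bounding all $r_j$, $1/r_j$, $|g_j|$ and $|M_{ij}|$.

Set $\delta=K^{-C}$, where $C$ is a sufficiently large absolute integer. The constants in $O(\cdot)$ below are at most fixed powers of $K$, with exponents independent of $C$.

**4.1. The instance.** Number the blocks $0,\dots,N+1$. Write $u_j=(a_j;\tilde u_j)$, $\rho_j=\|\tilde u_j\|$ and $d=(a_1-1;\dots;a_N-1)$. Call $u$ *axial* if all $\rho_j$ vanish. Define
$$\mu_*=1-\tfrac{19}{16}\delta^5,\qquad \beta_0=0,\quad\beta_1=\dots=\beta_N=2,\quad\beta_{N+1}=2\mu_*,\qquad v_j^0=\beta_je,$$
$$W(a)=2\delta(2-a_0)\,r^Td-\tfrac{32}{19}\delta^2(r^Td)^2+2\delta^6g^Td+\delta^4d^TMd+\delta^8d_Na_{N+1}.$$
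We want $f_0$ to equal, up to a constant,
$$\tfrac12\big(a_0-\tfrac{15}8\big)^2+\tfrac12\sum_{j\ge1}(a_j-\beta_j)^2+\tfrac{1+\delta}2\sum_j\rho_j^2-W(a).\tag{4.2}$$
This quadratic has Hessian $H=I+O(\delta)$. Its minimizer $\hat u$ is axial and lies in $\operatorname{int}Q$.

A rational rectangular matrix $A$ with $AA^T=H$ can be found in polynomial time. Take an $LDL^T$ factorization, write each pivot $k/l$ as $kl/l^2$, and use the binary expansion of $kl$ to write it as a sum of squares. With $x_0=0$, $G^0=I$, $c^0=A^T\hat u$ and $b^0=-v^0$, we get $f_0(u)=\frac12\|A^Tu-c^0\|^2$, as required.

For $\sigma>0$ write $\sigma^\dagger=\mu^2/\sigma$, and put
$$\phi_0(\sigma)=\tfrac12(\sigma-\tfrac{15}8)^2+\tfrac12(\sigma^\dagger)^2,\qquad \phi_j(\sigma)=\tfrac12(\sigma-\beta_j)^2+\tfrac12(\sigma^\dagger-\beta_j)^2\quad(j\ge1).$$
Up to a constant,
$$F_\mu(u)=\tfrac12\sum_j\big[\phi_j(a_j+\rho_j)+\phi_j(a_j-\rho_j)+\delta\rho_j^2\big]-W(a).$$
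With $p_j=\partial W/\partial a_j$, differentiation in $a_j$ and $\rho_j$ gives
$$\big|\phi_j'(a_j\pm\rho_j)\pm\delta\rho_j-p_j\big|\le2\|\nabla F_\mu(u)\|.\tag{4.3}$$
We have $\phi_0''\ge1$, and for $j\ge1$,
$$\sigma\phi_j'(\sigma)=(\sigma-\sigma^\dagger)(\sigma+\sigma^\dagger-\beta_j),\tag{4.4}$$
$$\sigma^2\phi_j''(\sigma)=(\sigma-\sigma^\dagger)^2+2\sigma^\dagger(\sigma+\sigma^\dagger-\beta_j).\tag{4.5}$$
Call $u\in\operatorname{int}Q$ a *near-KKT point* if $\|\nabla F_\mu(u)\|\le\delta^9(1+\|u\|)$.

**Lemma 4.1.** *Let $u$ be a near-KKT point with $0<\mu\le3$. Then $a_j+\rho_j\le6$ for all $j$. If $\mu\ge1-\delta^4$, then $\phi_j'(a_j)=p_j+O(\delta^9)$ for all $j$, and $u$ is axial if it is an exact KKT point.*

*Proof.* For $\sigma\ge3$ we have $\phi_j'(\sigma)\ge\sigma-5$. By (4.3), the number $\sigma=\max_j(a_j+\rho_j)$ satisfies $\sigma\le5+O(\delta)(1+\sigma)$. Hence $\sigma\le6$.

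Let $\mu\ge1-\delta^4$. By (4.5), $\phi_j''(\sigma)<0$ requires $\sigma+\sigma^\dagger<2$. In that case $\sigma>\mu^2/2$ and $\sigma+\sigma^\dagger-\beta_j\ge-2\delta^4$, so $\phi_j''(\sigma)>-\delta$. Thus $\sigma\mapsto\phi_j'(\sigma)+\delta(\sigma-a_j)$ is strictly increasing. Both remaining claims follow from (4.3). ∎

**Proposition 4.1.** *The instance is benign, and $(\hat u,0)$ is the solution of* (1.1).

*Proof.* Property 1 holds by construction.

For property 2, let $(u,v)$ solve (1.1). Complementarity gives
$$\|u_j-\beta_je\|^2+\|v_j-\beta_je\|^2=\|u_j+v_j-\beta_je\|^2+\beta_j^2.\tag{4.6}$$
Compare $(u,v)$ with the axial point having $a_0=15/8$, $a_j=\beta_j$ for $j\geq1$, and $v=0$. This yields
$$(a_0-\tfrac{15}8)^2+\sum_{j\ge1}\max(0,a_j-\beta_j)^2=O(\delta)(1+\|a\|^2).$$
So $a_0=15/8+O(\delta^{1/2})$ and $0\le a_j\le3$. In this region $p_j=\delta r_j/4+O(\delta^{3/2})>0$ for $1\le j\le N$.

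If such a block had $a_j<\beta_j$, replacing it by $(\beta_je,0)$ would decrease $f$, by (4.6). Hence $a_j\ge2$. Then $p_{N+1}=\delta^8d_N>0$, and likewise $a_{N+1}\ge\beta_{N+1}$. Now any block with $v_j\ne0$ is improved by $(a_je,0)$. So $v=0$ and $u=\hat u$, which means $(G,c,b)=(G^0,c^0,0)$.

At $\mu=3$, every KKT point is axial, and (4.4) gives $a_j^\dagger=3+O(\delta)>\beta_j$ for $j\ge1$. Thus $v-v^0\in Q$. Since $F_3$ attains its minimum, Theorem 3.1 gives property 3.

By Lemma 2.1, the Hessian of $F_3$ at this point is at least $H$, so $\nabla F_3$ has degree one. For $\mu\in[\bar\mu,3]$ with $\bar\mu>0$, the KKT points lie in a compact subset of $\operatorname{int}Q$. This follows from Lemma 4.1 and (4.3), because $\phi_j'(\sigma)\to-\infty$ uniformly as $\sigma\searrow0$. By (F1), the component of the starting point in $\{(\mu,u):0<\mu\le3,\ \nabla F_\mu(u)=0\}$ reaches arbitrarily small $\mu$. It is bounded, so (F2) gives property 4. ∎

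**4.2. The simulation.** Block $0$ converts $\mu$ into the parameter $T$. For $0\le\mu\le1$ and $|p|\le1$, let $U(\mu,p)$ be the positive root of $\sigma-\mu^4/\sigma^3=15/8+p$. It is smooth. Put
$$\Delta=1-\mu,\qquad D=2-U(\mu,0),\qquad T=D/\delta^5.$$
From $U(\mu,0)\ge2\mu$ and implicit differentiation we obtain
$$\tfrac18\Delta\le D\le2\Delta,\qquad D=\tfrac8{19}\Delta+O(\Delta^2),\qquad -\tfrac12\le\tfrac{dD}{d\mu}<0\quad(\mu>0),\tag{4.7}$$
$$U(\mu,p)=2-D+\tfrac{16}{19}p+O(|p|\Delta+p^2).\tag{4.8}$$

**Lemma 4.2.** *Let $0<\mu\le1$ and $1\le j\le N$.*

1. *If $T\le1$ and $u$ is a near-KKT point, then $y=d/\delta^2$ satisfies each equation of* (4.1) *with error at most $1/K$.*
2. *If $T\le1$, $u$ is a local minimizer of $F_\mu$ and $M_{jj}\ge1/K$, then $d_j\ne0$.*
3. *If $\Delta\ge\delta^4$ and $u$ is an axial KKT point, then $\phi_j'(a_j)>0$. If moreover $\Delta=\delta^4$, both factors in* (4.4) *are positive at $\sigma=a_j$.*

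*Proof.* In each case $a_i\le6$ and $\phi_i'(a_i)=p_i+O(\delta^9)$ for all $i$. Put $X=\|d\|_\infty$. Since $p_0=-2\delta r^Td$, (4.8) gives
$$2-a_0-\tfrac{32}{19}\delta r^Td=D+O(\delta X\Delta+\delta^2X^2+\delta^9).$$
Substituting this into $p_j$ yields
$$\phi_j'(a_j)=2\delta r_jD+2\delta^6g_j+2\delta^4(Md)_j+O(\delta^2X\Delta+\delta^3X^2+\delta^8).\tag{4.9}$$

We first bound $X$. Let $\omega=|a_j-a_j^\dagger|$. Then $(a_j+a_j^\dagger)^2=\omega^2+4\mu^2$ and $|d_j|\le\omega+\Delta$. If $\omega^2\ge16\Delta$, then (4.4) gives $\omega^3\le12(\omega+4)|\phi_j'(a_j)|$, where $|\phi_j'(a_j)|\le1$. In all cases, therefore, $|d_j|^3=O(|\phi_j'(a_j)|+\Delta^{3/2})$. With (4.9),
$$X^3=O(\delta\Delta+\delta^6+\delta^4X+\delta^3X^2+\Delta^{3/2}),$$
and so
$$X=O\big(\delta^2+(\delta\Delta)^{1/3}+\Delta^{1/2}\big).\tag{4.10}$$

*Part 1.* Here $\Delta\le8\delta^5$ and $X=O(\delta^2)$. The identity
$$a_j^3\phi_j'(a_j)=d_j^3(2+d_j)-2(1-\mu^2)d_j-(1-\mu^2)^2$$
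gives $\phi_j'(a_j)=2d_j^3+O(\delta^7)$. Dividing (4.9) by $2\delta^6$ gives (4.1) with error $O(\delta)\le1/K$.

*Part 2.* The point is axial. Suppose $d_j=0$. Then $\phi_j''(a_j)=1-4\mu^2+3\mu^4=O(\delta^5)$, and $\phi_0''(a_0)=19/16+O(\delta^3)$. Move $a_j$ with speed $1$ and $a_0$ with speed $-\frac{32}{19}\delta r_j$. The second derivative of $F_\mu$ in this direction is
$$\tfrac{64}{19}\delta^2r_j^2-\big(\tfrac{64}{19}\delta^2r_j^2+2\delta^4M_{jj}\big)+O(\delta^5)<0,$$
which is a contradiction.

*Part 3.* Now (4.10) gives $X=O(\Delta^{1/3})$. By (4.9) and (4.7),
$$\phi_j'(a_j)=2\delta r_jD+O(\delta^{4/3}\Delta)\ge\delta\Delta/(8K).$$
Let $\Delta=\delta^4$, and suppose both factors in (4.4) are negative. Then $2\mu\le a_j+a_j^\dagger<2$, so $\omega^2\le8\Delta$ and $a_j\ge1/4$. This gives $\phi_j'(a_j)=O(\delta^6)$, contradicting the lower bound $\delta^5/(8K)$. ∎

## 5. LOWER BOUNDS FOR CONTINUATION

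**5.1. Exponentially many reversals.** The first bound needs only inverse polynomial accuracy. Its nested structure is in the spirit of the examples in [13, 14].

**Theorem 5.1.** *There is an absolute constant $C_1$ with the following property. For every $m\ge0$ and $J\ge3$, there are a benign instance with $J$ cones $Q_{m+1}$ and an interval $\mathcal I\subset(1/2,1)$ of length at least $J^{-C_1}$. Along every continuous curve $(\mu,u)$ from $\mu=1$ to $\mu=1/2$ on which*
$$\|\nabla F_\mu(u)\|\le J^{-C_1}(1+\|u\|),$$
*the parameter $\mu$ crosses $\mathcal I$ at least $3^{J-2}$ times.*

*Proof.* Let $N=J-2$ and $\theta=6T-3$. Apply Section 4 with $K=6J$ to the system
$$y_k^3-3y_k=k\theta,\qquad k=1,\dots,N.$$
Choose $C_1$ with $J^{-C_1}\le\delta^9$. The curve has a part that runs from $T=0$ to $T=1$ within $0\le T\le1$. On this part the system holds with error at most $\eta=1/(2N)$, by Lemma 4.2.

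Call a time interval a *$k$-crossing* if, at its two ends, $\theta$ has opposite signs and $|\theta|\ge(2+2\eta)/k$. The whole part is a $1$-crossing.

Consider a $k$-crossing with $k\le N$. By symmetry, assume that $\theta$ starts negative. Then $y_k<-2$ at the start and $y_k>2$ at the end. At the first time when $y_k=-1$, we have $\theta\ge(2-\eta)/k$. At a later time $y_k=1$, and then $\theta\le-(2-\eta)/k$. Since
$$\frac{2-\eta}k\ge\frac{2+2\eta}{k+1},$$
these two times split the interval into three $(k+1)$-crossings.

Hence there are $3^N$ consecutive $(N+1)$-crossings. Let $\mathcal I$ be the set of $\mu$ with $|\theta|\le2/(N+1)$. By (4.7), its length is at least $\delta^5/J\ge J^{-C_1}$. ∎

The tolerance also covers the exact KKT points of every instance obtained by changing $A$ and $c^0$ by a sufficiently small inverse power of $J$. So such perturbations, random or not, do not remove the bound.

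**5.2. Cascades and discontinuities.** A *cascade* is a triangular system with rational coefficients,
$$\xi_1^3+\xi_1=T,\qquad \xi_j^3+\alpha_j\xi_j=\kappa_j+\sum_{i<j}w_{ji}\xi_i\quad(2\le j\le N).$$
Here $\alpha_j=1$ (a *simple gate*) or $\alpha_j=-3$ (a *latch*). An *$\eta$-solution* is a pair $(T,\xi)$ with $0\le T\le1$ that satisfies each equation with error at most $\eta$.

The next lemma makes a cascade symmetric by using decreasing weights. This device is known from symmetric neural networks; see [16].

**Lemma 5.1.** *From a cascade with $N\geq2$ and a rational $\eta\in(0,1)$, one can compute in polynomial time an instance as in Section 4 and a number $\vartheta>0$ with the following properties. At every KKT point with $0\le T\le1$, the numbers $\xi_j=d_j/(\delta^2\vartheta^j)$ form an $\eta$-solution. At a local minimizer in this range, no latch has the value $0$.*

*Proof.* Take an integer $L\ge5+\sum|\kappa_j|+\sum|w_{ji}|$ and put $\vartheta=\eta/(3L^2)$. Let $\alpha_1=1$, $\kappa_1=0$, $\gamma_1=1$, and $\gamma_j=\eta/3$ for $j\ge2$. In (4.1) set
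$$r_j=\vartheta^{3j}\gamma_j,\quad g_j=\vartheta^{3j}\kappa_j,\quad M_{jj}=-\alpha_j\vartheta^{2j},\quad M_{ij}=M_{ji}=\vartheta^{3j-i}w_{ji}\ \ (i<j).$$
The integer $K$ can be chosen with polynomially many digits, and $1/K\le r_N=\vartheta^{3N}\eta/3$. Part 1 of Lemma 4.2 gives, with error at most $\eta/3$,
$$\xi_j^3+\alpha_j\xi_j=\gamma_jT+\kappa_j+\sum_{i<j}w_{ji}\xi_i+\sum_{k>j}\vartheta^{4(k-j)}w_{kj}\xi_k.$$
It follows that $\|\xi\|_\infty^3\le L(1+\|\xi\|_\infty)$, so $\|\xi\|_\infty\le L$. The last sum is then at most $\eta/3$ in absolute value, as is $\gamma_jT$ for $j\ge2$. This proves the first property. A latch has $M_{jj}\ge1/K$, so part 2 of Lemma 4.2 gives the second. ∎

A *signal* is a rational affine function of $\xi$. The inverse of $\xi\mapsto\xi^3+\xi$ is $1$-Lipschitz and is not a polynomial, so (F3) applies to it. Fix a continuous function $\Lambda$ of at most two existing signals with values in $[-11,11]$. By appending a fixed number of simple gates, we obtain a signal $z$ with $|z-\Lambda|\le1/4$ at every $\eta$-solution with $\eta\le\eta_0$. We write $z\approx\Lambda$.

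Lipschitz functions of $T$ are treated in the same way, through $\xi_1^3+\xi_1$. Only a fixed finite list of functions $\Lambda$ is used below. Thus $\eta_0\le1/4$, the numbers of added gates and their coefficients do not depend on the input.

Let $\Theta$ be $0$ on $(-\infty,1]\cup[5,6]$, be $10$ on $[2,4]\cup[7,\infty)$, and interpolate linearly in between.

**Theorem 5.2.** *There is $\gamma>0$ such that, for every $m\ge0$ and all large $J$, some benign instance with $J$ cones $Q_{m+1}$ has the following property. Every map that assigns to each $\mu\in[1/2,1]$ a local minimizer of $(\mathrm P_\mu)$ has at least $2^{\gamma J}$ discontinuities.*

*Proof.* Build signals $\tau_1\approx10T$ and $\tau_{k+1}\approx\Theta(\tau_k)$ for $k\le\nu$. Add one latch $h^3-3h=\tau_{\nu+1}-5$. The number of gates is at most a constant times $\nu$, and unused simple gates can be added to reach a prescribed $J$.

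For exact solutions, each $\tau_k$ is a continuous function of $T$. Whenever $\tau_k$ crosses $[1,9]$, the signal $\tau_{k+1}$ crosses it at least three times. So there are $T_0<\dots<T_{3^\nu}$ at which $\tau_{\nu+1}$ is alternately at most $1$ and at least $9$.

Simple gates are Lipschitz. Hence we may choose $\eta\le\eta_0$ so that, at every $\eta$-solution, $\tau_{\nu+1}$ is within $1$ of its exact value. Then $h$ is alternately negative and positive at the $T_i$, for all $\eta$-solutions. Apply Lemma 5.1. A selection of local minimizers never has $h=0$, so it is discontinuous on each $[T_i,T_{i+1}]$. This gives at least $3^\nu/2$ discontinuities. ∎

**5.3. PSPACE-hardness.** We now evaluate a quantified formula with a cascade. Evaluating quantifiers level by level with almost no feedback follows an idea of Kawamura [8]. A KKT curve can also move backwards, so each value must be correct from either direction of approach. The symmetric arrangement used for this resembles reversible computation [2].

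Identify true and false with $+1$ and $-1$. A number $z$ *represents* $\psi\in\{\pm1\}$ if $\psi z\ge1$.

**Lemma 5.2.** *From a quantified Boolean formula with truth value $\psi$, one can compute in polynomial time a cascade with the following property. On every continuous curve of $\eta_0$-solutions that starts with $T\in\{0,1\}$, the last variable $\xi_N$ represents $\psi$ whenever $1/4\le T\le3/4$.*

*Proof.* Take the formula in prenex form, with $\nu$ variables and a quantifier-free part built from NAND gates. Let $[z]$ be the projection of $z$ onto $[-1,1]$, and let $\chi(z)=\max(0,1-|z|)$. Let $Z$ be $-2$ on $(-\infty,5]$, be $2$ on $[6,\infty)$, and be linear in between. Build
$$\tau_1\approx\Theta(1+4T),\qquad \tau_{k+1}\approx\Theta(\tau_k),\qquad z_k\approx Z(\tau_k)\qquad(1\le k\le\nu).$$
Implement each NAND gate by the function $-2\min([z],[z'])$. This gives a signal $h_{\nu+1}$ that represents the value of the quantifier-free part whenever $z_1,\dots,z_\nu$ represent an assignment.

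For $k=\nu,\dots,1$, append a latch $h_k$ whose right-hand side is a signal approximating
$$I_k=3\chi(\tau_k-3)\,[h_{k+1}]+3\chi(\tau_k-8)\,\mathrm{op}_k(0,[h_{k+1}]).$$
Here $\mathrm{op}_k$ is $\max$ if the $k$th quantifier is existential and $\min$ if it is universal. The last variable is $\xi_N=h_1$. We have $|I_k|\le3$ and $|h_k^3-3h_k-I_k|\le1/2$, so all signals used as inputs lie in $[-11,11]$.

For $\zeta\in\{\pm1\}$, the equality $I_k=3\zeta$ forces $\zeta h_k>2$, while $\zeta I_k\ge0$ excludes $\zeta h_k=1$. By continuity:

$(*)$ Once $I_k=3\zeta$, the latch $h_k$ represents $\zeta$ for as long as $\zeta I_k\ge0$.

We prove the following claim by downward induction on $k$.

*Claim.* Suppose that $z_1,\dots,z_{k-1}$ represent fixed truth values on a time interval $[t_0,t_1]$, and that $\tau_k(t_0)\le1$ and $\tau_k(t_1)\ge9$. Then $h_k(t_1)$ represents the value of the formula with its first $k-1$ variables fixed in this way.

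The claim holds for $k=\nu+1$. For $k\le\nu$, let $\psi^-$ and $\psi^+$ be the values obtained by also fixing the $k$th variable to $-1$ and $+1$.

Suppose $\tau_k(t)\in[2,4]$ for some $t\in[t_0,t_1]$. Let $t'\in[t_0,t]$ be the last time at which $\tau_k\in\{1,5\}$. On $[t',t]$ the signal $z_k$ represents $-1$. Also $\tau_{k+1}(t')\le1$ and $\tau_{k+1}(t)\ge9$. By induction, $[h_{k+1}(t)]=\psi^-$. Similarly, using the last time at which $\tau_k=6$, we get $[h_{k+1}]=\psi^+$ whenever $\tau_k\ge7$.

Let the quantifier be existential; the universal case is symmetric. If $\psi^+=1$, apply $(*)$ from the last time at which $\tau_k=8$. It shows that $h_k(t_1)$ represents $1$. If $\psi^+=-1$, then $I_k=3\chi(\tau_k-3)\psi^-$ throughout $[t_0,t_1]$. Applying $(*)$ from a time at which $\tau_k=3$ shows that $h_k(t_1)$ represents $\psi^-$. In both cases it represents $\max(\psi^-,\psi^+)$, which proves the claim.

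The case $k=1$ is the lemma. ∎

The last block of the instance preserves the answer as $\mu\searrow0$.

**Theorem 5.3.** *Fix $m\ge0$. From a quantified Boolean formula one can compute in polynomial time a benign instance with cones $Q_{m+1}$ such that:*

1. *if the formula is true, every continuation curve converges to the unique solution of* (1.1);
2. *if it is false, every continuation curve eventually stays at distance greater than $1/2$ from that solution.*

*Hence it is PSPACE-hard to decide whether continuation solves the inverse problem.*

*Proof.* Apply Lemma 5.1 with $\eta=\eta_0$ to the cascade of Lemma 5.2. Consider a KKT curve that starts at $\mu=3$ and either is a continuation curve or ends at some $\mu\le1/2$. Discard the part before the last time at which $\mu=1$. Then the curve starts at $T=0$ and has $\mu\le1$.

Going back to the last time with $T\in\{0,1\}$, Lemma 5.2 gives
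$$\psi\,p_{N+1}=\delta^8\psi\,d_N>0\qquad\text{whenever }1/4\le T\le3/4.\tag{5.1}$$
Write $a=a_{N+1}$ and $p=p_{N+1}$. For $\mu\le\mu_*$ put $B=\sqrt{\mu_*^2-\mu^2}$. By (4.7), $T=1/2+O(\delta^5)$ at $\mu_*$, and $T\ge3/4$ implies $B^2\ge\delta^5/4$. Since $|p|\le5\delta^8$,
$$|p|<B^3/4\qquad\text{whenever }T\ge3/4.\tag{5.2}$$

*Step 1: the signs are preserved.* Suppose that the curve is axial up to a time $t$ with $\mu(t)\le1-\delta^4$. We claim that, at time $t$,
$$a_j>a_j^\dagger,\quad a_j+a_j^\dagger>2\quad(1\le j\le N),\qquad \psi(a-a^\dagger)>B.\tag{5.3}$$
For $1\le j\le N$, go back to the last time at which $\mu=1-\delta^4$. By part 3 of Lemma 4.2, both factors in (4.4) are positive then, and neither vanishes afterwards.

For the last block, go back to the last time at which $\mu=\mu_*$. There $a+a^\dagger\ge2\mu_*$, so (4.4) and (5.1) give $\psi(a-a^\dagger)>0=B$. Suppose that $\psi(a-a^\dagger)=B$ at a later time not exceeding $t$. Then $B>0$ and
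$$a+a^\dagger=\sqrt{4\mu_*^2-3B^2}\le2\mu_*-\tfrac34B^2.$$
Since $a\le2$, (4.4) gives $\psi p\le-\frac38B^3$. This contradicts (5.1) if $T\le3/4$, and (5.2) otherwise. So (5.3) holds.

*Step 2: the curve stays axial.* At a time as in Step 1, (4.5) and (5.3) give $\phi_j''(a_j)>0$ for $1\le j\le N$, and we always have $\phi_0''>0$. For the last block,
$$a^2\phi_{N+1}''(a)=(a-a^\dagger)^2+\frac{2\mu^2p}{a-a^\dagger}>0$$
by (5.2) and (5.3). Subtracting the two equations in (4.3) shows that all KKT points near this one, for nearby $\mu$, are axial. Where $\mu>1-\delta^4$, the same holds by Lemma 4.1. So the set of times up to which the curve is axial is nonempty, open and closed. Thus the whole curve is axial, and (5.3) holds whenever $\mu\le1/2$.

*Step 3: the limit.* Let $\mu\to0$, so that $B\to\mu_*$. If $\psi=1$, then (5.3) and $a_0=U(\mu,p_0)$ keep all $a_j$ away from zero. Hence $v\to0$, and (2.1) gives $\nabla f_0(u)\to0$. So $(u,v)\to(\hat u,0)$. If $\psi=-1$, then $\|v\|\ge a^\dagger>B>1/2$ for small $\mu$. Proposition 4.1 and (F4) complete the proof. ∎

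At a fixed positive parameter, such as the value $10^{-6}$ used in [20], this lower bound is exact.

**Corollary 5.1.** *Fix $m\ge0$ and a rational $\bar\mu\in(0,1/2]$. The following problem is PSPACE-complete. Given a rational instance with $x_0=0$ and cones $Q_{m+1}$, decide whether a KKT curve leads from $\mu=3$ to a point with $\mu=\bar\mu$ whose last block satisfies $\|u_j\|\ge\|v_j\|$.*

*Proof.* Hardness follows from (5.3) and the existence of a continuation curve.

For membership, let $\Gamma$ be the set of KKT tuples $(\mu,u,v,s)$ with $\mu>0$. Since $\nabla f_0$ is affine, (2.1) shows that $\Gamma$ is defined by quadratic conditions, and $s$ depends continuously on $(\mu,u,v)$. Let $\Gamma_-$ and $\Gamma_+$ be the relatively closed subsets of admissible initial and final points. The required curve exists exactly when $(0,-1)$ and $(0,1)$ are connected in
$$(\Gamma\times\{0\})\cup(\Gamma_-\times[-1,0])\cup(\Gamma_+\times[0,1])\cup(\mathbb R^{3q+1}\times\{-1,1\}).$$
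Now apply (F4). ∎

## 6. CONCLUSION

At a KKT point, the hypothesis of the convergence theorem in [20] is equivalent to exactness of a convex relaxation. Continuation from this convex regime can require exponentially many reversals or jumps, and its outcome is PSPACE-hard to predict. These obstacles occur with nearly orthonormal constraint rows and a known solution, so they come from the perturbation itself.

The results have limits. They do not exclude local quadratic convergence at nondegenerate KKT points that violate (A). Theorems 5.1 and 5.3 concern continuous curves and do not cover methods that jump between branches. The instances of Theorems 5.2 and 5.3 have exponentially small features, although those of Theorem 5.1 do not. We leave open whether PSPACE-hardness persists at inverse polynomial accuracy.
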